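# PENALTY MATRICES THAT MAKE THE DIRECT MULTI-BLOCK SPLITTING METHODS CONVERGE FOR ALL CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sequential and the parallel splitting of the augmented Lagrangian method for separable convex programs with $m$ blocks, with a penalty matrix $H$ and coefficient matrices $A_i$ of full column rank. We ask when the parameters can be fixed from the $A_i$ alone so that the method converges on every problem that has a saddle point. The sequential splitting is the direct extension of ADMM. If each block has at least three variables, we prove that it has this property for some multiplier stepsize if and only if a rank identity holds for the product of the $H$-orthogonal reflections defined by the $A_i$. If the identity fails, then for every stepsize and all positive semidefinite proximal terms it diverges on some strongly convex quadratic program. For three blocks with at least two variables each, some $H$ makes the method converge with unit stepsize if and only if the three ranges have no common nonzero vector. For the parallel splitting, with any number and size of blocks, a suitable $H$ exists if and only if a dimension inequality holds. The convergent methods that we construct have an $O(\frac1t)$ ergodic rate.

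**Key words:** *convex programming, multi-block ADMM, parallel splitting, penalty matrix, necessary and sufficient conditions*

**Mathematics Subject Classification:** *90C25, 65K05*

## 1 Introduction

We are concerned with the separable convex program

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex and possibly nonsmooth, $\mathcal X_i$ is nonempty, closed and convex, and $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We write $A=(A_1,\dots,A_m)$, $n=\sum_in_i$ and $V_i=\operatorname{range}A_i$. Models with $m\ge3$ occur in matrix decomposition, imaging and stochastic programming; see [17].

For a penalty matrix $H\succ0$, the augmented Lagrangian of (1.1) is

$$\mathcal L_H(x,\lambda)=\theta(x)-\lambda^\top(Ax-b)+\tfrac12\|Ax-b\|_H^2 .$$

There are two direct ways to split its minimization. One may treat the blocks in turn,

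$$x_i^{k+1}=\arg\min_{x_i\in\mathcal X_i}\mathcal L_H(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\tag{1.2}$$

or simultaneously,

$$x_i^{k+1}=\arg\min_{x_i\in\mathcal X_i}\mathcal L_H(x_1^{k},\dots,x_{i-1}^{k},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k).\tag{1.3}$$

In both cases the iteration ends with

$$\lambda^{k+1}=\lambda^k-\gamma H(Ax^{k+1}-b),\tag{1.4}$$

where the standard stepsize is $\gamma=1$.

For $m=2$, scheme (1.2) is the alternating direction method of multipliers (ADMM) [7]. Tao [17] stated it with a matrix penalty for $m\ge3$ and recorded its convergence as open. Chen, He, Ye and Yuan [4] then gave a divergent three-block example with a scalar penalty. They also proved convergence when two of the three coefficient matrices are orthogonal. A counterexample with an identity third block appears in [20]. Other positive results use strong convexity [9], a perturbed objective [14], a network structure [19], or a small stepsize that depends on error bound constants of the problem [13]. Convergence can also be restored by changing the iteration [3, 12, 21].

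Scheme (1.3) can diverge even for $m=2$ [10]. Tao [17] obtained a parallel method without a correction step by multiplying the quadratic term of the $i$th subproblem by $r_i$, where $\sum_i1/r_i<1$; see also [5]. For equal weights this requires $r_i>m$, which He, Ma and Yuan [11] relaxed to $r_i>3m/4$.

These results leave the freedom in $H$ largely unused, and the sufficient conditions and the counterexamples are far apart. This leads to the following question. For which $A$ and $H$ do the direct schemes converge for *all* convex objectives, and for which $A$ does such an $H$ exist?

Our first contribution is an exact criterion for (1.2). Let $R_i=I-2A_i(A_i^\top HA_i)^{-1}A_i^\top H$, and consider the identity

$$\operatorname{rank}(I-R_m\cdots R_1)=2\operatorname{rank}A-n.\tag{1.5}$$

If (1.5) holds, then (1.2) converges on every problem with a saddle point, for all $\gamma$ below a bound that depends only on $A$ and $H$. If (1.5) fails and all $n_i\ge3$, then no fixed stepsize and no positive semidefinite proximal terms prevent divergence on some strongly convex quadratic program (Theorem 4.5). The identity is equivalent to linear equations in $H$, so the search for a suitable penalty is a semidefinite feasibility problem. To our knowledge, no necessary and sufficient condition of this kind was known.

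Our second contribution settles the three-block case with $\gamma=1$ and no proximal terms. If all $n_i\ge2$, a penalty matrix that makes (1.2) converge for all convex objectives exists exactly when $V_1\cap V_2\cap V_3=\{0\}$. It is obtained by elementary linear algebra (Theorem 4.7).

Our third contribution concerns the parallel methods. For positive weights $r=(r_1,\dots,r_m)$, define

$$\rho_r=\max_{W\neq\{0\}}\ \frac1{\dim W}\sum_{i=1}^m\frac{\dim(V_i\cap W)}{r_i},\tag{1.6}$$

where $W$ runs over the subspaces of $\mathbb R^l$. Write $\rho$ when all $r_i=1$. Tao's method converges for all convex objectives with some $H$ exactly when $\rho_r<4/3$. Scheme (1.3) does so with some $H$ and $\gamma$ exactly when $\rho<2$ (Theorem 4.8). This part combines the analysis of [11] with a scaling argument from the theory of Brascamp–Lieb inequalities. When all $n_i\ge3$, the sequential scheme requires $\rho\le2$. Thus, except at $\rho=2$, the parallel scheme can be made convergent whenever the sequential one can. The converse is false.

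Section 2 collects notation and two algebraic lemmas. Section 3 describes the algorithms and constructs the penalty matrices. The criteria are proved in Section 4 and the rate in Section 5. Section 6 applies the criteria to several classes of constraints, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Variational Characterization

Let $\mathcal X=\prod_i\mathcal X_i$, let $f_i$ be the sum of $\theta_i$ and the indicator function of $\mathcal X_i$, and let $f(x)=\sum_if_i(x_i)$. A *saddle point* of (1.1) is a pair $(x^*,\lambda^*)$ with

$$A^\top\lambda^*\in\partial f(x^*),\qquad Ax^*=b.\tag{2.1}$$

With $\theta^*=\theta(x^*)$, it satisfies

$$\Phi(x):=\theta(x)-\theta^*-(\lambda^*)^\top(Ax-b)\ge0\qquad\forall x\in\mathcal X.\tag{2.2}$$

**Definition 2.1.** An algorithm with fixed parameters is *universally convergent* for $A$ if its iterates $(x^k,\lambda^k)$ converge to a saddle point for all $\theta_i$, $\mathcal X_i$ and $b$ for which one exists, and for all starting points in $\mathcal X\times\mathbb R^l$.

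We denote by $\mathcal Q$ the class of problems with $b=0$, $\mathcal X_i=\mathbb R^{n_i}$ and $\theta_i(x_i)=\frac12x_i^\top Q_ix_i$, where $Q_i\succ0$. Each of them has the saddle point $(0,0)$.

### 2.2 Some Notations

The sequential scheme is governed by the skew-symmetric form

$$\omega_H(x,x')=\sum_{i<j}\big(x_i^\top A_i^\top HA_jx_j'-x_i'^\top A_i^\top HA_jx_j\big),\qquad x,x'\in\ker A.\tag{2.3}$$

Once $H$ is fixed, we may replace $x_i$, $A_i$, $b$ and $\lambda$ by

$$(A_i^\top HA_i)^{1/2}x_i,\qquad H^{1/2}A_i(A_i^\top HA_i)^{-1/2},\qquad H^{1/2}b,\qquad H^{-1/2}\lambda .$$

This preserves the algorithms, the form (2.3), the ranks in (1.5) and the number $\rho_r$. In these *normalized coordinates*, $H=I$ and $A_i^\top A_i=I$. Let $U$ be the strictly upper block triangular part of $A^\top A$. Then

$$A^\top A=I+U+U^\top,\qquad \omega_H(x,x')=x^\top(U-U^\top)x',\tag{2.4}$$

and consequently

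$$-x^\top Ux'=\tfrac12x^\top x'-\tfrac12\omega_H(x,x')\qquad\forall x,x'\in\ker A.\tag{2.5}$$

**Lemma 2.2.** *We have*

$$\operatorname{rank}(I-R_m\cdots R_1)=2\operatorname{rank}A-n+\operatorname{rank}\omega_H .$$

*In particular, (1.5) holds if and only if $\omega_H=0$.*

*Proof.* Use normalized coordinates, and put $R=R_m\cdots R_1$ and $\Gamma=I+2U^\top$. Given $y_0=y$, let $x_i=A_i^\top y_{i-1}$ and $y_i=R_iy_{i-1}=y_{i-1}-2A_ix_i$. Then $\Gamma x=A^\top y$ and $Ry=y-2Ax$.

Consider the map $y\mapsto\Gamma^{-1}A^\top y$ on the fixed space of $R$. Its kernel is $\ker A^\top$, and its image is $\{x\in\ker A\mid\Gamma x\perp\ker A\}$. Since $\Gamma=A^\top A-(U-U^\top)$, this image is the radical of $\omega_H$, that is, the set of $x\in\ker A$ with $\omega_H(\cdot,x)=0$. The fixed space therefore has dimension

$$(l-\operatorname{rank}A)+(n-\operatorname{rank}A-\operatorname{rank}\omega_H).$$

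Subtracting this from $l$ gives the assertion. □

The formula for $R$ used here is the compact representation of a product of reflections [15]. The inequality obtained by dropping $\operatorname{rank}\omega_H$ is a case of Scott's inequality [16].

**Lemma 2.3.** *If $\omega_H=0$, then in normalized coordinates there are a symmetric matrix $P_0\succ0$ and a matrix $N_0$ such that $-U=P_0-A^\top N_0$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker A$. By (2.5), $-\Pi U\Pi=\frac12\Pi$. Define

$$P_0=-\Pi U-U^\top\Pi-\tfrac12\Pi+a(I-\Pi),\qquad a>2\|U\|^2 .$$

With respect to $\ker A\oplus(\ker A)^\perp$, the diagonal blocks of $P_0$ are $\frac12I$ and $aI$, and the off-diagonal block has norm at most $\|U\|$. Hence $P_0\succ0$. Moreover, $\Pi(P_0+U)=0$, so $P_0+U=A^\top N_0$ for some $N_0$. □

## 3 The Splitting Methods for Solving (1.1)

In this section, we state the two algorithms, construct their penalty matrices, and derive the inequalities used later. We write $e^k=Ax^k-b$ and $\Delta^k=x^{k+1}-x^k$.

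### 3.1 Algorithm 1

Let $\gamma>0$, and let $T=\operatorname{diag}(T_1,\dots,T_m)$ with symmetric $T_i\succeq0$.

**Algorithm 1: The $(k+1)$th iteration of the sequential method**

**Step 1.** For $i=1,\dots,m$ in turn, compute

$$x_i^{k+1}=\arg\min_{x_i\in\mathcal X_i}\Big\{\mathcal L_H(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+\tfrac12\|x_i-x_i^k\|_{T_i}^2\Big\}.$$

**Step 2.** Set $\lambda^{k+1}=\lambda^k-\gamma He^{k+1}$.

The choice $T=0$ gives (1.2), and $T_i=\delta_iI-A_i^\top HA_i$ gives its linearized version.

Suppose that $m=3$ and $V_1\cap V_2\cap V_3=\{0\}$. We construct a penalty matrix as follows. Let $E=V_1\cap V_2$. Since $E\cap V_3=\{0\}$, there is a complement $E'$ of $E$ in $\mathbb R^l$ that contains $V_3$. For $i=1,2$, put $V_i'=V_i\cap E'$. Then $V_i=E\oplus V_i'$ and $V_1'\cap V_2'=\{0\}$. Choose $E''$ with $E'=V_1'\oplus V_2'\oplus E''$. Let the columns of $B$ consist of bases of $E$, $V_1'$, $V_2'$ and $E''$, and set

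$$H=\beta(BB^\top)^{-1},\qquad\beta>0\text{ arbitrary}.\tag{3.1}$$

**Lemma 3.1.** *For the penalty (3.1), there is a matrix $N_1$ such that, in normalized coordinates,*

$$-U=N_1^\top N_1-A^\top N_1,\qquad \|N_1x\|^2+\|(A-N_1)x\|^2=\|x\|^2\quad\forall x.\tag{3.2}$$

*Proof.* Since $B^\top HB=\beta I$, the subspaces $E$, $V_1'$, $V_2'$ and $E''$ are mutually orthogonal after normalization. In particular, $V_3\perp E$. Let $\Pi_E$ be the orthogonal projector onto $E$, and define

$$N_1x=\Pi_EA_2x_2+A_3x_3,\qquad\text{so that}\qquad(A-N_1)x=A_1x_1+(I-\Pi_E)A_2x_2.\tag{3.3}$$

In each of these sums the two terms are orthogonal, which gives the second identity. Also,

$$\big((A-N_1)x\big)^\top N_1x'=(A_1x_1)^\top A_2x_2'+(A_1x_1+A_2x_2)^\top A_3x_3'=x^\top Ux',$$

which gives the first. □

### 3.2 Algorithm 2

Let $\gamma>0$ and $r_1,\dots,r_m>0$.

**Algorithm 2: The $(k+1)$th iteration of the parallel method**

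**Step 1.** For $i=1,\dots,m$ in parallel, compute

$$x_i^{k+1}=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k-He^k)^\top A_ix_i+\tfrac{r_i}2\|A_i(x_i-x_i^k)\|_H^2\Big\}.$$

**Step 2.** Set $\lambda^{k+1}=\lambda^k-\gamma He^{k+1}$.

For $\gamma=1$ this is Algorithm 1a of [17], and for $r_i\equiv1$ it is (1.3). Let $\Pi_i$ be the orthogonal projector onto $H^{1/2}V_i$, and put

$$\nu_r(H)=\Big\|\sum_{i=1}^mr_i^{-1}\Pi_i\Big\| .$$

The next lemma is a form of the scaling theorems of [1, 2, 6]. We include a proof of the version that we need.

**Lemma 3.2.** *We have $\inf_{H\succ0}\nu_r(H)=\rho_r$.*

*Proof.* Let $\Pi_W$ be the orthogonal projector onto $H^{1/2}W$. Then

$$\nu_r(H)\dim W\ge\sum_ir_i^{-1}\operatorname{tr}(\Pi_W\Pi_i)\ge\sum_ir_i^{-1}\dim(V_i\cap W),$$

so $\nu_r(H)\ge\rho_r$.

Conversely, fix $\tau>\rho_r$. We show that

$$g(H)=\sum_ir_i^{-1}\log\det(A_i^\top HA_i)-\tau\log\det H+\operatorname{tr}H$$

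attains its infimum on $H\succ0$. Write the terms of a minimizing sequence as $O\operatorname{diag}(h_1,\dots,h_l)O^\top$, with $O$ orthogonal and $h_1\le\dots\le h_l$. Passing to a subsequence, assume that $O\to\bar O$.

Let $W_j$ be the span of the first $j$ columns of $\bar O$. Let $I_i$ be the set of the $n_i$ indices $j$ with $V_i\cap W_j\ne V_i\cap W_{j-1}$. For $0\ne v\in V_i$, the last nonzero entry of $\bar O^\top v$ has its index in $I_i$. Hence the rows of $\bar O^\top A_i$ indexed by $I_i$ form a nonsingular matrix. By the Cauchy–Binet formula, there is $c>0$ such that eventually

$$\det(A_i^\top HA_i)\ge c\prod_{j\in I_i}h_j .$$

Put $s_j=\tau j-\sum_ir_i^{-1}\dim(V_i\cap W_j)$, so that $s_j\ge\tau-\rho_r>0$ for $j\ge1$. Summation by parts gives, for a constant $C$,

$$g(H)+C\ge\sum_{j<l}s_j\log\frac{h_{j+1}}{h_j}-s_l\log h_l+h_l\ge(\tau-\rho_r)\log\frac{h_l}{h_1}+(h_l-s_l\log h_l).$$

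Thus $h_l$ stays in a compact subset of $(0,\infty)$, and $h_l/h_1$ is bounded. A minimizer $H_*$ therefore exists. It satisfies

$$I+\sum_ir_i^{-1}A_i(A_i^\top H_*A_i)^{-1}A_i^\top=\tau H_*^{-1}.\tag{3.4}$$

Multiplying by $H_*^{1/2}$ on both sides yields $\sum_ir_i^{-1}\Pi_i=\tau I-H_*$. Hence $\nu_r(H_*)<\tau$. □

**Remark 3.3.** A suitable penalty can be computed by a regularized form of Tyler's iteration [18]:

$$H_0=\tau I,\qquad H_{j+1}=\tau\Big(I+\sum_ir_i^{-1}A_i(A_i^\top H_jA_i)^{-1}A_i^\top\Big)^{-1}.$$

This map preserves the semidefinite order, and its values are at most $\tau I$. Hence $H_j$ decreases, stays above $H_*$, and converges to a solution of (3.4). It follows that $\nu_r(H_j)<\tau$ after finitely many steps.

### 3.3 Two Basic Inequalities

In normalized coordinates, the optimality conditions of either algorithm read

$$A^\top(\lambda^k-e^{k+1})-M\Delta^k\in\partial f(x^{k+1}).\tag{3.5}$$

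For Algorithm 1, $M=T-U$. For Algorithm 2, $M=G_r-A^\top A$, where $G_r=\operatorname{diag}(r_1I,\dots,r_mI)$.

The next lemma uses a splitting of $M$ into a symmetric part and a part that factors through $A^\top$. A splitting of this type underlies the hybrid method of Xu [21].

**Lemma 3.4.** *Suppose that $M=P-A^\top N$ with $P$ symmetric and positive semidefinite. For a saddle point $(x^*,\lambda^*)$, let*

$$\mathcal F_k=\tfrac1{2\gamma}\|\lambda^k-\lambda^*\|^2+\tfrac12\|x^k-x^*\|_P^2 .$$

*Then*

$$\Phi(x^{k+1})+\big(1-\tfrac\gamma2\big)\|e^{k+1}\|^2+\tfrac12\|\Delta^k\|_P^2-(e^{k+1})^\top N\Delta^k\le\mathcal F_k-\mathcal F_{k+1}.\tag{3.6}$$

*Algorithm 1 also satisfies*

$$\tfrac12\|\Delta^k\|^2-\gamma\|e^{k+1}\|^2\le\mathcal L_H(x^k,\lambda^k)-\mathcal L_H(x^{k+1},\lambda^{k+1}).\tag{3.7}$$

*Proof.* The subgradient inequality for (3.5), tested at $x^*$, gives

$$\Phi(x^{k+1})\le(\lambda^k-\lambda^*)^\top e^{k+1}-\|e^{k+1}\|^2-(x^{k+1}-x^*)^\top P\Delta^k+(e^{k+1})^\top N\Delta^k .$$

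Expanding the squares in $\mathcal F_k-\mathcal F_{k+1}$, we find

$$(\lambda^k-\lambda^*)^\top e^{k+1}-(x^{k+1}-x^*)^\top P\Delta^k=\mathcal F_k-\mathcal F_{k+1}+\tfrac\gamma2\|e^{k+1}\|^2-\tfrac12\|\Delta^k\|_P^2 .$$

This proves (3.6).

Testing instead at $x^k$ gives

$$\mathcal L_H(x^{k+1},\lambda^k)-\mathcal L_H(x^k,\lambda^k)\le-(\Delta^k)^\top M\Delta^k-\tfrac12\|A\Delta^k\|^2 .$$

For $M=T-U$, the right side equals $-\frac12\|\Delta^k\|^2-\|\Delta^k\|_T^2$ by (2.4). The multiplier update then increases $\mathcal L_H$ by $\gamma\|e^{k+1}\|^2$, which proves (3.7). □

## 4 Convergence Analysis

We first prove sufficient conditions, then construct divergent problems, and finally combine the two. All proofs use normalized coordinates.

### 4.1 Sufficient Conditions

**Theorem 4.1.** *The following algorithms are universally convergent.*

(a) *Algorithm 1, if (1.5) holds and $0<\gamma\le1/(2+8\|N_0\|^2)$.*

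(b) *Algorithm 1, if (1.5) holds, $\gamma=1$ and $T_i\succeq\|N_0\|^2A_i^\top HA_i$ for all $i$.*

(c) *Algorithm 1 with $\gamma=1$ and $T=0$, if $m=3$, $V_1\cap V_2\cap V_3=\{0\}$ and $H$ is given by (3.1).*

(d) *Algorithm 2, if $0<\gamma<2$ and $\nu_r(H)<4/(2+\gamma)$.*

Case (d) is essentially the result of [11], and we include its short proof. In case (a), as in [13], a small stepsize lets us use the descent of the augmented Lagrangian.

*Proof.* In each case we establish

$$\Phi(x^{k+1})+\delta_k\le\mathcal E_k-\mathcal E_{k+1},\qquad\mathcal E_k=\mathcal F_k+\psi_k,\tag{4.1}$$

for suitable $\psi_k$ and $\delta_k\ge0$.

In case (a), take $P=P_0+T$ and $N=N_0$. Add $1/(4\gamma)$ times (3.7) to (3.6), and use $e^\top N_0\Delta\le\frac14\|e\|^2+\|N_0\|^2\|\Delta\|^2$. This gives (4.1) with

$$\psi_k=\tfrac1{4\gamma}\big(\mathcal L_H(x^k,\lambda^k)-\theta^*\big),\qquad\delta_k=\tfrac14\|e^{k+1}\|^2+\tfrac12\|\Delta^k\|_P^2 .$$

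Note that

$$4\gamma\psi_k=\Phi(x^k)-(\lambda^k-\lambda^*)^\top e^k+\tfrac12\|e^k\|^2\ge-\tfrac12\|\lambda^k-\lambda^*\|^2 .$$

In case (b), take the same $P$ and $N$. Since $T\succeq N_0^\top N_0$, we obtain (4.1) with

$$\psi_k=0,\qquad\delta_k=\tfrac12\|e^{k+1}-N_0\Delta^k\|^2+\tfrac12\|\Delta^k\|_{P_0}^2 .$$

In case (c), take $P=N_1^\top N_1$ and $N=N_1$. Then (4.1) holds with

$$\psi_k=0,\qquad\delta_k=\tfrac12\|e^{k+1}-N_1\Delta^k\|^2 .$$

In case (d), put $a=(2-\gamma)/4$, $N=aA$ and $P=G_r-(1-a)A^\top A$. Since $\nu_r(H)=\|AG_r^{-1}A^\top\|$, the hypothesis says that $P\succ0$. Using $A\Delta^k=e^{k+1}-e^k$, we obtain (4.1) with

$$\psi_k=\tfrac a2\|e^k\|^2,\qquad\delta_k=\tfrac a2\|e^{k+1}+e^k\|^2+\tfrac12\|\Delta^k\|_P^2 .$$

In all four cases $P+A^\top A\succ0$; in case (c) this follows from (3.2). Moreover,

$$\mathcal E_k\ge\tfrac3{8\gamma}\|\lambda^k-\lambda^*\|^2+\tfrac12\|x^k-x^*\|_P^2 .\tag{4.2}$$

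Hence $\lambda^k$ is bounded, and so is $e^{k+1}=(\lambda^k-\lambda^{k+1})/\gamma$. It follows that $x^k$ is bounded. Summing (4.1) shows that $\delta_k\to0$ and $\Phi(x^k)\to0$.

We claim that $e^k\to0$ and $\Delta^k\to0$. This follows directly from $\delta_k\to0$, except in case (c). There, put $d_i^k=A_i\Delta_i^k$ and

$$s^k=e^{k+1}-\Pi_Ed_2^k-d_3^k,$$

so that $s^k\to0$ by (3.3). By (3.5),

$$A_3^\top\lambda^{k+1}\in\partial f_3(x_3^{k+1}),\qquad A_2^\top(\lambda^{k+1}+d_3^k)\in\partial f_2(x_2^{k+1}).$$

Monotonicity between consecutive iterations gives, for $k\ge1$,

$$(e^{k+1})^\top d_3^k\le0,\qquad(e^{k+1}-d_3^k+d_3^{k-1})^\top d_2^k\le0 .$$

Since $V_3\perp E$, the first inequality implies $\|d_3^k\|\le\|s^k\|\to0$. The second then implies

$$\|\Pi_Ed_2^k\|^2\le\|s^k+d_3^{k-1}\|\,\|d_2^k\|\to0 .$$

Thus $N_1\Delta^k\to0$ and $e^k\to0$. Consequently $A\Delta^k\to0$, and (3.2) gives $\Delta^k\to0$. This proves the claim.

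It follows that $\psi_k\to0$ in all cases. By (3.5) and the closedness of the graph of $\partial f$, every cluster point of $(x^k,\lambda^k)$ satisfies (2.1). Take one as $(x^*,\lambda^*)$. Then $\mathcal E_k$ is nonincreasing and tends to zero along a subsequence, so $\mathcal E_k\to0$. Now (4.2), $e^k\to0$ and $P+A^\top A\succ0$ imply convergence of the whole sequence. □

### 4.2 Construction of Divergent Problems

We now show that a nonzero form $\omega_H$ causes divergence. The idea is to restrict the blocks to subspaces on which the kernel of $A$ is a plane with $\omega_H\ne0$. Tilting these subspaces slightly creates a slow oscillation in that plane, and a small quadratic term makes it grow. Nearly dependent columns are also present in the example of [4]. Here they must be found inside a prescribed matrix.

For a family $S=(S_1,\dots,S_m)$ of subspaces $S_i\subseteq\mathbb R^{n_i}$, put

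$$K=\ker A\cap\prod_iS_i,\qquad Y=\sum_iA_iS_i,\qquad J=\{i\mid S_i\ne\{0\}\}.$$

Then $\dim K=\sum_i\dim S_i-\dim Y$. We call $S$ *skew* if $\omega_H$ does not vanish identically on $K$. We call an index $i\in J$ *free* if $V_i\not\subseteq Y$.

**Definition 4.2.** A skew family is *critical* if $\dim K=2$, each $S_i$ equals $\{x_i\mid x\in K\}$, and one of the following holds:

(A) some $S_j$ has dimension two, and some index in $J$ is free;

(B) all $S_j$ with $j\in J$ are lines, and all indices in $J$ are free.

**Lemma 4.3.** *If $\omega_H\ne0$ and all $n_i\ge3$, then a critical family exists.*

*Proof.* We use the following observation twice. Suppose that a family is skew, and that $v$ lies in the radical of $\omega_H|_K$ with $v_j\ne0$. Replace $S_j$ by a hyperplane of $S_j$ that does not contain $v_j$. The new kernel is a complement of $\mathbb Rv$ in $K$, so the new family is still skew.

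The family $S_i=\mathbb R^{n_i}$ is skew. Among the skew families with $|J|$ minimal, choose one for which $(\dim S_1,\dots,\dim S_m)$ is lexicographically smallest. No $S_i$ can then be shrunk without losing skewness. Hence $S_i=\{x_i\mid x\in K\}$, and by the observation $\omega_H|_K$ is nondegenerate.

A nondegenerate skew form cannot vanish on a subspace of more than half the dimension. If $\dim K>2$, we could therefore replace any nonzero $S_j$ by a hyperplane and retain skewness. Thus $\dim K=2$, and $\dim S_i\le2$ for all $i$.

Suppose that $i\in J$ is not free. Since $n_i\ge3$, we can enlarge $S_i$ by one dimension. This leaves $Y$ unchanged, so the kernel becomes three-dimensional, and $\omega_H$ has a nonzero radical vector $v$ on it. Since $A_i$ is injective, $v_j\ne0$ for some $j\in J\setminus\{i\}$. By the observation, there is a skew family in which $\dim S_i$ has increased by one and $\dim S_j$ has decreased by one.

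For $i=\max J$, this contradicts the choice of $S$. Hence $\max J$ is free. If all nonzero $S_j$ are lines, the exchange reduces $|J|$ for any $i$, so all indices in $J$ are free. Thus (A) or (B) holds. □

**Lemma 4.4.** *Suppose that a critical family exists. Then, for every $\gamma>0$ and all $T_i\succeq0$, there is a problem in $\mathcal Q$ on which the iteration matrix of Algorithm 1 has spectral radius greater than one.*

*Proof.* Put $L=I+T+U^\top=M+A^\top A$ and $\langle x,x'\rangle_*=x^\top(\frac12I+T)x'$. By (2.5),

$$x^\top Lx'=\langle x,x'\rangle_*-\tfrac12\omega_H(x,x')\qquad\forall x,x'\in K.\tag{4.3}$$

*Step 1: choice of the perturbation.* Let $\Pi^\perp$ be the orthogonal projector onto $Y^\perp$. We find a basis $p,q$ of $K$ that is orthonormal for $\langle\cdot,\cdot\rangle_*$, and block diagonal matrices $C$ and $D\succeq0$, such that $\Theta=\Pi^\perp AC$ satisfies

$$Dp=0,\qquad q^\top Dq=1,\qquad\Theta p\ne0,\qquad(\Theta p)^\top\Theta q=0.\tag{4.4}$$

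Unspecified blocks of $C$ and $D$ are zero. For each free index $i$, choose $z_i$ with $g_i:=\Pi^\perp A_iz_i\ne0$.

In case (A), take a free index $i$, a vector $0\ne c_i\in S_i$, and $C_i=z_ic_i^\top$. Then $\Theta x=(c_i^\top x_i)g_i$ is not identically zero on $K$. Choose the orthonormal basis $p,q$ to diagonalize the quadratic form $\|\Theta x\|^2$, with $\Theta p\ne0$. For an index $j$ with $\dim S_j=2$, the vectors $p_j$ and $q_j$ are independent. Take $D_j=dd^\top$, where $d^\top p_j=0$ and $d^\top q_j=1$. This gives (4.4).

In case (B), fix $j\in J$ and choose the orthonormal basis so that $p_j=0$. Then $q_j\ne0$, and we take $D_j=I/\|q_j\|^2$. For $i\in J$, write $p_i=\alpha_ic_i$ and $q_i=\beta_ic_i$, where $c_i$ is a unit vector spanning $S_i$. The relation $\langle p,q\rangle_*=0$ says that a combination of the products $\alpha_i\beta_i$ with positive coefficients vanishes. There are two possibilities.

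- All these products vanish. Choose $i$ with $\alpha_i\ne0$ and put $C_i=z_ic_i^\top$. Then $\Theta p\ne0$ and $\Theta q=0$.
- There are $i$ and $i'$ with $\alpha_i\beta_i>0>\alpha_{i'}\beta_{i'}$. Choose the sign of $z_{i'}$ so that $\alpha_i\alpha_{i'}g_i^\top g_{i'}\ge0$. For $u\in[0,1]$, put $C_i=(1-u)z_ic_i^\top$ and $C_{i'}=uz_{i'}c_{i'}^\top$. The vector $\Theta p=(1-u)\alpha_ig_i+u\alpha_{i'}g_{i'}$ never vanishes. The number $(\Theta p)^\top\Theta q$ is positive at $u=0$ and negative at $u=1$, so it vanishes for some $u$.

This proves (4.4) in both cases.

*Step 2: a growing solution.* For small $\epsilon>0$, consider (1.1) with

$$b=0,\qquad\theta_i(x_i)=\tfrac\epsilon2x_i^\top D_ix_i,\qquad\mathcal X_i=(I+\epsilon C_i)S_i .$$

By (3.5), Algorithm 1 is the linear iteration determined by $x^{k+1}\in\mathcal X$ and

$$L(x^{k+1}-x^k)+\epsilon Dx^{k+1}-A^\top(\lambda^k-Ax^k)\perp\mathcal X,\qquad\lambda^{k+1}=\lambda^k-\gamma Ax^{k+1}.$$

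We look for a complex solution $(x^k,\lambda^k)=\zeta^k(x,\lambda)$ with $\zeta=1+\epsilon s$ and $s\ne0$. The second equation gives $\lambda=-\gamma\zeta Ax/(\epsilon s)$. After multiplication by $s/\epsilon$, the first becomes $\Lambda_\epsilon(s)x\perp\mathcal X$, where

$$\Lambda_\epsilon(s)=s^2L+s\zeta D+\epsilon^{-2}(\gamma\zeta+\epsilon s)A^\top A .$$

Let the columns of $Z$ be a basis of a complement of $K$ in $\prod_iS_i$. Then the columns of $AZ$ are a basis of $Y$, and the columns of $B_\epsilon=(I+\epsilon C)(p,\,q,\,\epsilon Z)$ are a basis of $\mathcal X$. As $\epsilon\to0$,

$$B_\epsilon\to(p,\,q,\,0),\qquad\epsilon^{-1}AB_\epsilon\to(ACp,\,ACq,\,AZ).$$

Hence $B_\epsilon^\top\Lambda_\epsilon(s)B_\epsilon$ converges, locally uniformly in $s$. The last diagonal block of the limit is the nonsingular matrix $\gamma Z^\top A^\top AZ$. Taking its Schur complement replaces $AC$ by $\Pi^\perp AC=\Theta$. By (4.3) and (4.4),

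$$\det\big(B_\epsilon^\top\Lambda_\epsilon(s)B_\epsilon\big)\to\det(\gamma Z^\top A^\top AZ)\,\chi(s),\qquad
\chi(s)=\det\begin{pmatrix}s^2+\kappa_1&-\sigma s^2\\ \sigma s^2&s^2+s+\kappa_2\end{pmatrix},$$

where $\kappa_1=\gamma\|\Theta p\|^2>0$, $\kappa_2=\gamma\|\Theta q\|^2\ge0$ and $\sigma=\frac12\omega_H(p,q)\ne0$. Explicitly,

$$\chi(s)=(1+\sigma^2)s^4+s^3+(\kappa_1+\kappa_2)s^2+\kappa_1s+\kappa_1\kappa_2 .$$

By the Routh–Hurwitz criterion [8] and continuity, a real quartic $\sum_ja_js^j$ with $a_4>0$ and all roots in the closed left half-plane satisfies

$$a_3a_2a_1-a_4a_1^2-a_3^2a_0\ge0 .$$

For $\chi$, this expression equals $-\sigma^2\kappa_1^2<0$. Thus $\chi$ has a root with positive real part. By Rouché's theorem, so does $\det(B_\epsilon^\top\Lambda_\epsilon(s)B_\epsilon)$ for small $\epsilon$. The corresponding $\zeta=1+\epsilon s$ is an eigenvalue of the iteration matrix, and $|\zeta|>1$.

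*Step 3: removal of the set constraints.* Fix such an $\epsilon$, and let $\Xi_i$ be the orthogonal projector onto $\mathcal X_i^\perp$. Consider the problem in $\mathcal Q$ with

$$Q_i=\epsilon D_i+\eta I+\eta^{-1}\Xi_i,\qquad\eta>0 .$$

Its $i$th subproblem is solved by applying $(I+T_i+Q_i)^{-1}$ to a linear function of the current variables, and that function does not depend on $\eta$. As $\eta\to0$, this inverse converges to the solution operator of the subproblem constrained to $\mathcal X_i$. The iteration matrices therefore converge to that of Step 2. By continuity, their spectral radius exceeds one for small $\eta$. □

### 4.3 The Criteria

We can now state the main result.

**Theorem 4.5.** *Let $H\succ0$, and assume that $n_i\ge3$ for all $i$. The following statements are equivalent.*

1) *The rank identity (1.5) holds.*
2) *The direct scheme (1.2), (1.4) is universally convergent for all sufficiently small $\gamma>0$.*
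3) *There is $\tau\ge0$ such that Algorithm 1 with $\gamma=1$ is universally convergent whenever $T_i\succeq\tau A_i^\top HA_i$ for all $i$.*
4) *For some $\gamma>0$ and some $T_i\succeq0$, the iterates of Algorithm 1 are bounded for every problem in $\mathcal Q$ and every starting point.*

*Statement 1) implies the others without any restriction on the $n_i$.*

*Proof.* By Theorem 4.1(a) and (b), statement 1) implies 2) and 3). Each of these implies 4). If 1) fails, then $\omega_H\ne0$ by Lemma 2.2, and Lemmas 4.3 and 4.4 show that 4) fails. □

**Remark 4.6.** Let $v^1,\dots,v^d$ be a basis of $\ker A$. When all $n_i\ge3$, the sequential scheme can be made universally convergent by a choice of $H$ and $\gamma$ exactly when the system

$$H\succ0,\qquad\omega_H(v^a,v^{a'})=0\quad(1\le a<a'\le d)$$

is feasible. The equations are linear in $H$. If $H$ is required to be diagonal, the test is a linear program.

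For three blocks, the system can be solved explicitly, and the stepsize need not be reduced.

**Theorem 4.7.** *Let $m=3$, and assume that $n_i\ge2$ for all $i$. The following statements are equivalent.*

1) *$V_1\cap V_2\cap V_3=\{0\}$.*
2) *For some $H\succ0$, the direct scheme (1.2), (1.4) with $\gamma=1$ is universally convergent.*
3) *For some $H\succ0$, $\gamma>0$ and $T_i\succeq0$, the iterates of Algorithm 1 are bounded for every problem in $\mathcal Q$ and every starting point.*

*Statement 1) implies the others without any restriction on the $n_i$.*

*Proof.* Statement 1) implies 2) by Theorem 4.1(c), and 2) implies 3).

Suppose that 1) fails, and fix any $H$. Take $0\ne w=A_1c_1=A_2c_2=A_3c_3$, and put $S_i=\mathbb Rc_i$. Then $Y=\mathbb Rw$, and $K$ is spanned by $x=(c_1,-c_2,0)$ and $x'=(0,c_2,-c_3)$. We have

$$\omega_H(x,x')=\|w\|_H^2\ne0.\tag{4.5}$$

All indices are free because $n_i\ge2$. The family is therefore critical of type (B), and Lemma 4.4 shows that 3) fails. □

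**Theorem 4.8.** *Let $r_i>0$ and $0<\gamma<2$. There is a penalty matrix for which Algorithm 2 is universally convergent if and only if*

$$\rho_r<\frac4{2+\gamma}.\tag{4.6}$$

*The direct scheme (1.3), (1.4) is universally convergent for some $H$ and some $\gamma>0$ if and only if $\rho<2$.*

*Proof.* Condition (4.6) is sufficient by Lemma 3.2 and Theorem 4.1(d).

We prove necessity for every $\gamma>0$. If (4.6) fails, then $\nu:=\nu_r(H)\ge4/(2+\gamma)$ for every $H$. Take $\theta=0$, $\mathcal X=\mathbb R^n$ and $b=0$. Then

$$e^{k+1}=e^k+AG_r^{-1}A^\top(\lambda^k-e^k),\qquad\lambda^{k+1}=\lambda^k-\gamma e^{k+1}.$$

Restrict $e$ and $\lambda$ to the line spanned by an eigenvector of $AG_r^{-1}A^\top$ for $\nu$; this line lies in the range of $A$. The recursion then has the characteristic polynomial

$$\zeta^2-(2-\nu-\gamma\nu)\zeta+1-\nu .$$

Its value at $\zeta=-1$ is $4-(2+\gamma)\nu\le0$. Hence it has a real root $\zeta\le-1$, and the iterates fail to converge from some starting point.

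The last assertion follows by taking $r_i\equiv1$ and, for sufficiency, a small $\gamma$. □

**Corollary 4.9.** *Assume that all $n_i\ge3$, and that Algorithm 1 is universally convergent for some $H$, $\gamma$ and $T$. Then $\rho\le2$. Unless $\rho=2$, the direct parallel scheme is also universally convergent for some penalty matrix and stepsize.*

*Proof.* By Theorem 4.5, $\omega_H=0$. Given a subspace $W$, apply Lemma 2.2 to blocks whose columns are bases of the nonzero spaces $V_i\cap W$. Their skew form is a restriction of $\omega_H$, so it vanishes. The lemma gives

$$0\le2\dim W-\sum_i\dim(V_i\cap W).$$

Thus $\rho\le2$, and Theorem 4.8 gives the second assertion. □

## 5 Convergence Rate

Inequality (4.1) also yields the ergodic rate that is known for two-block ADMM and for the methods of [17].

**Theorem 5.1.** *In any case of Theorem 4.1, let $(x^*,\lambda^*)$ be a saddle point, let $\mathcal E_0$ be as in (4.1), and put $\bar x^t=\frac1t\sum_{k=1}^tx^k$. Then $\bar x^t\in\mathcal X$, and*

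$$\|A\bar x^t-b\|_H\le\frac{4\sqrt{\mathcal E_0/\gamma}}t,\qquad
|\theta(\bar x^t)-\theta^*|\le\frac{\mathcal E_0+4\|\lambda^*\|_{H^{-1}}\sqrt{\mathcal E_0/\gamma}}t .$$

*Proof.* Use normalized coordinates. By (4.1) and (4.2), $\|\lambda^k-\lambda^*\|\le2\sqrt{\gamma\mathcal E_0}$ for all $k$. Since $A\bar x^t-b=(\lambda^0-\lambda^t)/(\gamma t)$, the first bound follows.

Summing (4.1) and using convexity gives $0\le\Phi(\bar x^t)\le\mathcal E_0/t$. The second bound now follows from (2.2). □

## 6 Some Applications of the Criteria

### 6.1 Orthogonality Conditions

On $\ker A$, the terms with $j=m$ in (2.3) cancel. Hence (1.5) always holds for $m=2$, and it holds for $m=3$ if $A_1^\top HA_2=0$. A cyclic shift of the blocks replaces $R_m\cdots R_1$ by a conjugate matrix, so each of the three orthogonality conditions of [4] implies (1.5).

If $A_m$ is square and nonsingular, as for a slack block, then $x_1,\dots,x_{m-1}$ are unrestricted on $\ker A$. In this case (1.5) is equivalent to

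$$A_i^\top HA_j=0\qquad(i<j<m).$$

When all $n_i\ge3$, orthogonality is therefore also *necessary* for universal convergence.

The identity also holds whenever $\dim\ker A\le1$. The divergent example of [4] has a nonsingular $A$ and $\gamma=1$. Thus, for a prescribed $H$, the stepsize restriction in Theorem 4.1(a) cannot simply be dropped.

### 6.2 Generic Constraints

Let $m\ge3$, $3\le n_i\le l$ and $n\ge l+2$. We claim that (1.5) fails with $H=\beta I$ for almost every $A$.

To see this, choose coordinate subspaces $V_i$ that together span $\mathbb R^l$, with $V_1$, $V_2$ and $V_3$ sharing the first coordinate vector. This is possible because $n-3\ge l-1$. By (4.5) and Lemma 2.2, this choice satisfies

$$\operatorname{rank}(I-R_m\cdots R_1)>2l-n .$$

The entries of the $R_i$ are rational in $A$ and independent of $\beta$. The inequality therefore persists outside a proper algebraic subset, which proves the claim.

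On the other hand, if $m=3$ and $n\le2l$, the spaces $V_i^\perp$ have total dimension at least $l$. They generically span $\mathbb R^l$, which means that $V_1\cap V_2\cap V_3=\{0\}$.

Consequently, for almost every three-block matrix with all $n_i\ge3$ and $l+2\le n\le2l$, each scalar penalty and stepsize fails on some problem in $\mathcal Q$. The penalty (3.1) with $\gamma=1$ succeeds on every problem with a saddle point. This range includes cases such as $n_i=2l/3$, where any two ranges intersect and no choice of $H$ makes them orthogonal.

### 6.3 A Constraint That Favors Parallel Splitting

Let $m\ge9$ and $x_i\in\mathbb R^3$, and consider the constraints

$$x_j-2x_{j+1}+x_{j+2}=b_j,\qquad j=1,\dots,m-2 .$$

The kernel of $A$ consists of the sequences that are affine in $i$. Such a sequence is zero if it vanishes at two indices, so any $m-2$ of the ranges are linearly independent. For these ranges, the numbers $\dim(V_i\cap W)$ sum to at most $\dim W$. Averaging over all choices gives

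$$\rho\le\frac m{m-2}<\frac43 .$$

By Theorem 4.8, scheme (1.3) with $\gamma=1$ is universally convergent for a suitable $H$.

For the sequential scheme, write $A=\mathsf A\otimes I_3$, fix $0\ne\xi\in\mathbb R^3$, and take $x_i=\xi$ and $x_i'=i\xi$. For any $H\succ0$, put $H'=(I\otimes\xi)^\top H(I\otimes\xi)\succ0$ and $\Sigma=(|i-j|)_{i,j=1}^m$. Then

$$\omega_H(x,x')=\tfrac12\operatorname{tr}(H'\mathsf A\Sigma\mathsf A^\top).$$

Row $j$ of $\mathsf A\Sigma$ has the entry $2$ in position $j+1$ and zeros elsewhere. Hence $\frac12\mathsf A\Sigma\mathsf A^\top=\operatorname{tridiag}(1,-2,1)\prec0$, and $\omega_H(x,x')<0$. By Theorem 4.5, Algorithm 1 with this order of the blocks diverges on some problem in $\mathcal Q$ for every $H$, $\gamma$ and $T$.

The opposite situation occurs for $m=2$ and $A_1=A_2=I$. There ADMM converges, but $\rho=2$, so no $H$ and $\gamma$ make (1.3) universally convergent.

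## 7 Conclusions

For blocks with at least three variables, one rank identity decides whether the direct extension of ADMM can converge for all convex objectives with a fixed multiplier stepsize. For three blocks, an explicit penalty matrix gives convergence with unit stepsize whenever the ranges have no common direction. For blocks with at least two variables, this condition is also necessary. For the parallel methods, the dimension ratio $\rho_r$ takes the place of the number of blocks once the penalty matrix is free.

Two questions remain open. We have not determined the largest admissible stepsize for a prescribed $H$ in the sequential scheme, and the necessity of (1.5) is not asserted for smaller blocks. In practice, a dense penalty matrix can make the subproblems harder and affects the constant in the rate. Theorem 4.1(b) covers linearized subproblems, but we have not studied these trade-offs numerically.
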